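# Sharp finite sample limits of linear least squares under martingale difference noise with moment-preserving feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares is often applied to data in which past noise influences later rows of the mixing matrix. We determine how many samples it then needs to estimate $p$ coefficients to $L_\infty$ accuracy $r$ with probability $1-\varepsilon$. The noise is a $\delta$-sub-Gaussian martingale difference sequence. The rows are isotropic and conditionally sub-Gaussian, with bounded entries.

Suppose that the past does not affect the moments of the next row up to degree $2k$, where $k\ge1$. Then the worst-case sample size is the usual $\delta^2r^{-2}\log(2p/\varepsilon)$ plus a term of exact order $p(\delta/r)^{2/(2k+1)}$. If the rows are also mutually independent, and $k\ge0$, the additional term is $p(\delta/r)^{1/(k+1)}$. These results hold for large $p$, $r\le\delta$ and $\varepsilon\le1/2$, up to constants independent of $k$.

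The lower bound for $k=0$ uses an i.i.d. sign matrix and i.i.d. noise, with each noise sample separately independent of the whole matrix. It shows that the theorem of Krikheli and Leshem fails if its independence assumption is read sample by sample.

## 1. Introduction

### 1.1 Related Work

In channel estimation, control and sequential experiments, one often needs every coefficient of a linear model to be accurate. Krikheli and Leshem [1, 2] studied this requirement for least squares with a bounded random mixing matrix and sub-Gaussian martingale difference noise. In normalized units, the sample size in [1] is of order $(r^{-2}+p)\log(2p/\varepsilon)$, so the cost of the dimension and the cost of the accuracy are added. That paper assumes independence between noise and matrix, but its concentration step needs only the martingale property. This suggests that the result might extend to systems with feedback.

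Lai and Wei [3] developed the asymptotic theory of such systems in fixed dimension. Self-normalized inequalities [4] give finite sample bounds, which for a well-conditioned matrix are of order $\sqrt{p/N}$ even for one coordinate. Lattimore [5] and Khamaru et al. [6] showed that unrestricted feedback can cause this loss of a factor $\sqrt p$. Lin et al. [7] reduced the loss when most columns are i.i.d. and independent of the adaptive ones, for $N$ of order at least $p^2$. Shen et al. [8] treated stable designs, bounding the remainder by a product of two estimation errors. In our setting such a product is of order $p/N$.

Mikusheva and Sølvsten [9] found a least squares bias of order $p/N$ under linear feedback. Its leading term is driven by autocorrelation of the regressors, which is absent from our examples. Chen et al. [10] proved a quadratic sample requirement for sparse $L_\infty$ recovery when the noise may depend arbitrarily on the matrix, without a martingale constraint. Song [11] used successive terms of a Neumann series to correct regression adjustment in randomized experiments without feedback.

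### 1.2 Contribution

We consider feedback that leaves low-order conditional moments of the rows unchanged, or leaves the rows mutually independent, or does both. These restrictions define levels $\ell=2,3,\dots$. Under the boundedness and sub-Gaussian assumptions of Section 3, the additional worst-case error at level $\ell$ has exact order $(p/N)^{\ell/2}$. For unit noise, the first cases are:

| Level | Restriction on the rows | Additional error | Additional samples |
|---|---|---|---|
| 2 | mutually independent | $p/N$ | $p/r$ |
| 3 | conditional moments fixed up to degree 2 | $(p/N)^{3/2}$ | $p/r^{2/3}$ |
| 4 | both of the above | $(p/N)^2$ | $p/r^{1/2}$ |
| 5 | conditional moments fixed up to degree 4 | $(p/N)^{5/2}$ | $p/r^{2/5}$ |

The upper bound at level 2 is the familiar product bound. To our knowledge, all the lower bounds and the remaining upper bounds are new.

The idea of steering one regressor by the noise accumulated in the others comes from [5, 6]. We also use Lindeberg replacement [12], moment matching by finite differences, and the Donsker–Varadhan inequality. The new point is that the steering can be hidden from any number of moments, and from the law of the matrix, while its effect on least squares remains computable.

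## 2. Problem Formulation

We observe
$$x_n=a_n^T\theta_0+v_n,\qquad n=1,\dots,N,$$
where $\theta_0\in\mathbb R^p$. Let $A$ have rows $a_n^T$ and let $\hat\theta^N=(A^TA)^{-1}A^Tx$. The error counts as infinite when $A^TA$ is singular. A *model* is a joint law of the rows and the noise, together with a filtration $(F_n)$ to which both are adapted. We ask when
$$P\big(\|\hat\theta^N-\theta_0\|_\infty>r\big)\le\varepsilon. \tag{1}$$

**Definition 2.1.**

1. $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.
2. We write $\gamma=p/N$ and $S_n=\sum_{m\le n}a_mv_m$.
3. $\nu_n$ is the law of $a_n$, and $\mu_n$ is its conditional law given $F_{n-1}$.
4. A variable $X$ has *size* $\beta$, given a $\sigma$-field, if the conditional expectation of $e^{|X|/\beta}$ is at most 2.
5. A number $K\ge3$ is fixed. Positive constants $c,C$ depend only on $K$ and may change from line to line.

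**Remark 2.2.** Since $|XY|\le(X^2+Y^2)/2$, a product of two sub-Gaussian variables has size at most a constant times the product of their parameters. Centering changes the size by at most a constant factor.

## 3. Main Result

We use the following assumptions. The first four are imposed for every $n$.

- **A1:** $E(e^{sv_n}\mid F_{n-1},a_n)\le e^{s^2\delta^2/2}$ for all real $s$.
- **A2:** $|a_{ni}|\le K$ for all $i$, and $E(a_na_n^T)=I$.
- **A3:** $E\big(e^{(w^Ta_n)^2/K^2}\mid F_{n-1}\big)\le2$ for every unit vector $w$.
- **A4:** Almost surely, $\mu_n$ and $\nu_n$ have the same moments up to degree $2k$.
- **A5:** The rows $a_1,\dots,a_N$ are mutually independent.

A1 implies $E(v_n\mid F_{n-1},a_n)=0$. A4 is empty when $k=0$. A5 concerns only the law of $A$, so it allows a row to depend on past noise.

A model has **level $2k+1$**, for $k\ge1$, if it satisfies A1–A4. It has **level $2k+2$**, for $k\ge0$, if it satisfies A1–A5. Let $N_\ell(r,\varepsilon)$ be the least integer such that (1) holds for every model of level $\ell$ with $N\ge N_\ell(r,\varepsilon)$.

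**Theorem 3.1 (Main Theorem).** *There are constants $c,C$, depending only on $K$, such that the following hold for all $\ell\ge2$ and $0<\varepsilon\le1/2$.*

*(a) If $p\ge C$ and $N\ge Cp$, there is a model of level $\ell$ in which, with probability at least $3/4$,*
$$\big|(\hat\theta^N-\theta_0)_1\big|\ge\delta\Big(\frac{cp}N\Big)^{\ell/2}-\frac{C\delta}{\sqrt N}. \tag{2}$$
*Its noise is i.i.d. and can be chosen Gaussian or uniform on $\{\pm\delta\}$. With the latter choice, each $v_n$ is independent of $A$. For even $\ell$ the rows are i.i.d., and for $\ell=2$ the entries of $A$ are independent fair signs.*

*(b) If $N\ge C(p+\log(1/\varepsilon))$, then in every model of level $\ell$, with probability at least $1-\varepsilon$,*
$$\|\hat\theta^N-\theta_0\|_\infty\le\delta\Big(\frac{Cp}N\Big)^{\ell/2}+C\delta\sqrt{\frac{\log(2p/\varepsilon)}N}. \tag{3}$$

*(c) If $p\ge C$ and $0<r\le\delta$, then $N_\ell(r,\varepsilon)$ lies between $c$ and $C$ times*
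$$\frac{\delta^2}{r^2}\log\frac{2p}\varepsilon+p\Big(\frac\delta r\Big)^{2/\ell}. \tag{4}$$

### 3.1 Discussion

No fixed level gives the sample size of [1]. At $r=\delta/\sqrt p$ and $\varepsilon=1/2$, that sample size is of order $p\log p$, whereas (4) is of order $p\log p+p^{1+1/\ell}$. Since our constants are uniform in $\ell$, the two orders agree exactly when $p^{1/\ell}=O(\log p)$. This requires matching moments up to degree about $\log p/\log\log p$.

In the models of part (a), only the sign of the first entry of a row reacts to the past. At $\theta_0=0$ the noise equals the observations, so an experimenter can implement the feedback.

By scaling, we take $\delta=1$ from now on. The proof rests on two lemmas, the first of which is standard.

**Lemma 3.2.** *Let $1\le t\le N$ and $p\le N$. Let $X_1,\dots,X_N$ be real martingale differences of conditional size $\beta$. With probability at least $1-2e^{-t}$, all their partial sums have absolute value at most $C\beta\sqrt{Nt}$.*

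*For martingale differences that are vectors in $\mathbb R^p$ or symmetric $p\times p$ matrices, the same holds in norm with the bound $C\beta\sqrt{N(p+t)}$. Here the size condition is imposed on $w^TX_n$ or $w^TX_nw$, respectively, for every unit $w$.*

*Proof.* Expanding the exponential bounds the conditional expectation of $e^{sX_n}$ by $e^{s^2\beta^2}$ for $|s|\le1/\beta$. The maximal inequality for nonnegative supermartingales, with $s=\pm\beta^{-1}\sqrt{t/(4N)}$, proves the scalar claim for all $t\le4N$. For the other claims, take a union bound over a $1/4$-net of the sphere with at most $9^p$ points [13]. ∎

The second lemma isolates the effect of feedback. Draw $\tilde a_n\sim\nu_n$, independently of each other and of $F_N$, and let $\tilde A$ be the resulting matrix. Put
$$B_n=\sum_{m<n}a_ma_m^T+\sum_{m>n}\tilde a_m\tilde a_m^T.$$
For a sufficiently large constant $C_0$, define
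$$\Psi_n=\Big\{\|B_n/N-I\|\le C_0\sqrt\gamma,\ \ \|S_{n-1}\|\le C_0\sqrt{pN}\Big\},\qquad \Psi=\bigcap_{n\le N}\Psi_n.$$
We take $\gamma$ below a small constant, so that $\|NB_n^{-1}-I\|\le C\sqrt\gamma\le1/10$ on $\Psi_n$.

Fix a unit vector $w$. On $\Psi_n$ set
$$q_n(a)=a^TB_n^{-1}a,\qquad g_n(a)=\frac{(w^TB_n^{-1}a)(a^TB_n^{-1}S_{n-1})}{1+q_n(a)},$$
and off $\Psi_n$ set both functions to zero. Finally, let
$$D=\sum_{n=1}^N\int g_n\,d(\nu_n-\mu_n).$$

**Lemma 3.3.** *Consider a model of any level with $N\ge Cp$, and let $1\le t\le p$. With probability at least $1-12e^{-t}$, the event $\Psi$ holds and*
$$\big|w^T(\hat\theta^N-\theta_0)-D\big|\le C\sqrt{t/N}.$$

*Proof.* The matrices $a_na_n^T-I$ are martingale differences. For $k\ge1$ this follows from A4. For $k=0$ it follows from A5, using the filtration of the rows alone. Apply Lemma 3.2 to these matrices, to $\tilde a_n\tilde a_n^T-I$ in reverse order, and to $a_nv_n$. This gives $P(\Psi)\ge1-6e^{-p}$.

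Let $H_n=\sum_{m\le n}a_ma_m^T+\sum_{m>n}\tilde a_m\tilde a_m^T$. Then $H_n=B_n+a_na_n^T$ and $H_{n-1}=B_n+\tilde a_n\tilde a_n^T$. On $\Psi$, the Sherman–Morrison formula gives
$$w^TH_n^{-1}S_n-w^TH_{n-1}^{-1}S_{n-1}=\frac{w^TB_n^{-1}a_n}{1+q_n(a_n)}v_n-g_n(a_n)+g_n(\tilde a_n).$$
The left side sums to $w^T(\hat\theta^N-\theta_0)$. Hence, on $\Psi$, the difference we must bound equals
$$\sum_n\mathbf 1_{\Psi_n}\frac{w^TB_n^{-1}a_n}{1+q_n(a_n)}v_n-\sum_n\Big(g_n(a_n)-\int g_n\,d\mu_n\Big)+\sum_n\Big(g_n(\tilde a_n)-\int g_n\,d\nu_n\Big).$$

Given $\tilde A$, the first two sums are martingales in increasing $n$. Given $F_N$, the third is a martingale in decreasing $n$, because $g_n$ does not depend on $\tilde a_1,\dots,\tilde a_n$. By A1, A3 and the definition of $\Psi_n$, all increments have conditional size $C/N$. Three applications of Lemma 3.2 finish the proof. ∎

### 3.2 Proof of the Lower Bound

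Let $k=\lfloor(\ell-1)/2\rfloor$.

**Step 1: a random gain.** For $k\ge1$, let $J$ be binomial with parameters $k+1$ and $1/2$, and put
$$\rho_j=\frac12+\frac j{k+1},\qquad \rho=\rho_J,\qquad \tau=(-1)^J.$$
A finite difference of order $k+1$ annihilates polynomials of degree at most $k$, so
$$E(\tau\rho^j)=0,\qquad 0\le j\le k. \tag{5}$$
For $k=0$, put $\rho=1$ and $\tau=-1$. In both cases $E\rho=1$ and $1/2\le\rho\le3/2$.

For $q>0$ define $\varphi(q)=-E\big(\tau\rho/(1+\rho q)\big)$. When $k=0$ this is $1/(1+q)$. When $k\ge1$ it equals $q^{-1}E\big(\tau/(1+\rho q)\big)$, and the identity
$$\sum_{j=0}^m\binom mj\frac{(-1)^j}{y+jz}=\frac{m!\,z^m}{\prod_{j=0}^m(y+jz)}$$
gives
$$\varphi(q)=\frac{(k+1)!}{(2k+2)^{k+1}}\cdot\frac{q^k}{\prod_{j=0}^{k+1}(1+\rho_jq)}.$$
Thus $\varphi$ is positive. For every $k\ge0$ and $0<q\le2/3$,
$$\varphi(q)\ge22^{-(k+1)}q^k,\qquad \Big|\frac{q\varphi'(q)}{\varphi(q)}\Big|\le k+2. \tag{6}$$

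**Step 2: the model.** Let $\nu$ be the law of $a=\sqrt\rho\,b$, where $b$ is uniform on $\{\pm1\}^p$ and independent of $\rho$. The vector $a$ determines $\rho$, $\tau$ and $b$. We write $E_b$ for the average over $b$ with everything else fixed.

Use the natural filtration. Each $v_n$ is drawn independently of $(F_{n-1},a_n)$. The noise law is either standard Gaussian or uniform on $\{\pm1\}$.

For $n\le L=\lceil N/2\rceil$, let $\mu_n=\nu$. At time $L$, set $\zeta=\operatorname{sgn}v_1$ and define a unit vector $u$ by
$$u_1=0,\qquad u_j=\frac{\operatorname{sgn}(\zeta S_{L,j})}{\sqrt{p-1}}\quad(j\ge2).$$
If $S_{L,j}=0$, use the sign of $a_{1j}$ instead. For $n>L$, let
$$\frac{d\mu_n}{d\nu}=1+\tau b_1f_n(b), \tag{7}$$
where
$$f_n(b)=\begin{cases}\eta\sin(u^Tb),&\eta=1/2,&\ell\text{ odd},\\[3pt] \eta\big[\sin(u^Tb)-E\big(\sin(u^Tb)\mid a_1,\dots,a_{n-1}\big)\big],&\eta=10^{-3}\sqrt\gamma,&\ell\text{ even}.\end{cases}$$
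The conditional expectation is taken for fixed $b$, under the law already constructed up to time $n-1$. The function $f_n$ is odd, does not involve $b_1$, and satisfies $|f_n|\le2\eta\le1$. Therefore (7) is a probability density bounded by 2.

**Step 3: the assumptions.** A1 is immediate.

For even $\ell$, the density (7) averages to 1 given the earlier rows. Hence the rows are i.i.d. with law $\nu$, and A5 holds. For odd $\ell$, negating the first $L$ rows negates $u$, so $Ef_n(b)=0$. In both cases $\nu_n=\nu$, which gives A2.

For unit $w$, we have $E_be^{(w^Tb)^2/6}\le\sqrt{3/2}$. Consequently
$$\int e^{(w^Ta)^2/9}\,d\mu_n\le1+2\big(\sqrt{3/2}-1\big)<2,$$
which gives A3.

If $Q$ is a homogeneous polynomial of degree $j$ and $n>L$, then
$$\int Q\,d(\mu_n-\nu)=E(\tau\rho^{j/2})\,E_b\big(b_1f_n(b)Q(b)\big).$$
The second factor vanishes for odd $j$. By (5), the first vanishes for even $j$ with $2\le j\le2k$. This gives A4.

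Finally, replacing $v$ by $-v$ leaves $u$ unchanged, so $(A,v)$ and $(A,-v)$ have the same law. For sign noise this gives $P(v_n=1\mid A)=1/2$, so each $v_n$ is independent of $A$.

**Step 4: computing $D$.** Take $w=e_1$. If $\gamma^\ell\le1/N$, then (2) is trivial. Otherwise $\gamma^{\ell-1}>1/p$, and since $\gamma\le1/e$ we have $2k<\log p$.

Work on $\Psi$ and write $R_n=NB_n^{-1}$. The terms of $D$ with $n\le L$ vanish. For $n>L$, averaging over the gain gives
$$\int g_n\,d(\nu-\mu_n)=\frac1{N^2}E_b\Big[b_1f_n(b)\,(e_1^TR_nb)\,(b^TR_nS_{n-1})\,\varphi(q_n(b))\Big]. \tag{8}$$

Let $\bar q_n=E_bq_n(b)=\operatorname{tr}B_n^{-1}$. Both $q_n(b)$ and $\bar q_n$ lie in $[0.9\gamma,1.1\gamma]$, and
$$E_b\big(q_n(b)-\bar q_n\big)^2\le2\operatorname{tr}B_n^{-2}\le3\gamma^2/p.$$
By (6), the mean value theorem and $2k<\log p$,
$$\bigg[E_b\Big(\frac{\varphi(q_n(b))}{\varphi(\bar q_n)}-1\Big)^2\bigg]^{1/2}\le C(k+2)\Big(\frac{11}9\Big)^{k+2}p^{-1/2}\le Cp^{-1/4}.$$

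In (8), first replace $\varphi(q_n(b))$ by $\varphi(\bar q_n)$, and then replace $R_n$ by $I$. Hölder's inequality and $E_b(y^Tb)^4\le3\|y\|^4$ show that (8) equals
$$\frac{\varphi(\bar q_n)}{N^2}\Big[E_b\big(f_n(b)b\big)^TS_{n-1}+O\Big(\eta\big(\sqrt\gamma+p^{-1/4}\big)\sqrt{pN}\Big)\Big],$$
where the implied constant does not depend on $k$.

The $j$-th coordinate of $E_b\big(b\sin(u^Tb)\big)$ is $\sin u_j\prod_{i\ne j}\cos u_i$. This vector is therefore $\lambda u$, where $\lambda$ depends only on $p$ and tends to $e^{-1/2}$. For large $p$ we have $\lambda\ge1/2$, and
$$E_b\big(f_n(b)b\big)=\eta\lambda(u-\bar u_n).$$
Here $\bar u_n=0$ for odd $\ell$, and $\bar u_n=E(u\mid a_1,\dots,a_{n-1})$ for even $\ell$.

Put $\Phi=\sum_{n>L}\varphi(\operatorname{tr}B_n^{-1})$ and $\pi_n=\varphi(\operatorname{tr}B_n^{-1})/\Phi$. If some $B_n$ is singular, use uniform weights instead. The weights are then functions of $(A,\tilde A)$ on the whole probability space. Define
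$$Z_1=\frac1{\|A\|}\sum_{n>L}\pi_n|\bar u_n^TS_L|,\qquad Z_2=\frac1{\|A\|}\sum_{n>L}\pi_n\big|(u-\bar u_n)^T(S_{n-1}-S_L)\big|.$$
On $\Psi$ we obtain
$$\zeta D\ge\frac{\eta\Phi}{N^2}\Big[\lambda\big(\zeta u^TS_L-\|A\|(Z_1+Z_2)\big)-C\big(\sqrt\gamma+p^{-1/4}\big)\sqrt{pN}\Big]. \tag{9}$$

**Step 5: the leading term.** By construction,
$$\zeta u^TS_L=\frac1{\sqrt{p-1}}\sum_{j\ge2}|S_{L,j}|.$$
Condition on the first $L$ gains and noise values. The $S_{L,j}$ are then independent weighted sums of signs. They have common variance $\sigma^2=\sum_{n\le L}a_{n1}^2v_n^2$ and fourth moment at most $3\sigma^4$. By Hölder's inequality, their mean absolute value is at least $\sigma/\sqrt3$.

Two applications of Chebyshev's inequality give $\zeta u^TS_L\ge\sigma\sqrt p/2$ and $\sigma^2\ge N/4$, with probability at least $1-C/p$. On that event,
$$\zeta u^TS_L\ge\tfrac14\sqrt{pN}. \tag{10}$$

**Step 6: the two corrections.** The noise values after time $L$ are independent of $(A,\tilde A,v_1,\dots,v_L)$. Conditioning on these variables and using $\|u-\bar u_n\|\le2$ gives $EZ_2\le2$.

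For odd $\ell$ we have $Z_1=0$. For even $\ell$ we show that the rows reveal little about the noise. Let $P_1$ be the law of $(A,\tilde A,v_1,\dots,v_L)$. Let $P_0$ be its law when $A$, $\tilde A$ and the noise are independent with the same marginals. The density $dP_1/dP_0$ is the product of the factors (7). Since $\log(1+y)\le y$,
$$\mathrm{KL}(P_1\|P_0)\le\sum_{n>L}E\big(E_bf_n(b)^2\big)\le4\eta^2N=4\cdot10^{-6}p.$$

Each $\bar u_n^TS_L/\|A\|$ is a linear form in $v_1,\dots,v_L$. Its coefficient vector is a function of $A$ and has norm at most 1. By convexity, $E_{P_0}e^{sZ_1}\le2e^{s^2/2}$ for $s>0$. The Donsker–Varadhan inequality [14] states that
$$sE_{P_1}Z_1\le\mathrm{KL}(P_1\|P_0)+\log E_{P_0}e^{sZ_1}.$$
Optimizing over $s$ yields
$$EZ_1\le\sqrt{2\big(\mathrm{KL}(P_1\|P_0)+\log2\big)}\le0.003\sqrt p+2.$$
For large $p$, Markov's inequality now gives
$$P\big(Z_1+Z_2\le0.04\sqrt p\big)\ge0.9. \tag{11}$$

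**Step 7: conclusion.** On $\Psi$ we have $\|A\|^2=\|B_N+a_Na_N^T\|\le2N$. If the events in (10) and (11) also hold, the bracket in (9) is at least $\sqrt{pN}/20$, provided $p$ and $N/p$ exceed a constant. By (6), $\Phi\ge(N/3)\,22^{-(k+1)}(0.9\gamma)^k$. Therefore
$$|D|\ge\frac{\eta\sqrt\gamma}{60}\,22^{-(k+1)}(0.9\gamma)^k\ge(c\gamma)^{\ell/2}.$$
Apply Lemma 3.3 with $t=6$. The total failure probability is at most $12e^{-6}+0.1+C/p<1/4$. This proves (a). ∎

### 3.3 Proof of the Upper Bound

Let $t=\log(C_1p/\varepsilon)$, where $C_1$ is a large constant. If $t>p$, Lemma 3.2 gives $A^TA\succeq NI/2$ and $\|S_N\|\le C\sqrt{Nt}$ with probability at least $1-\varepsilon$. Then (3) holds even for the Euclidean norm.

Suppose that $t\le p$. We show that, for each unit $w$, we have $|D|\le(C\gamma)^{\ell/2}$ with probability at least $1-Ce^{-p}$. Lemma 3.3 and a union bound over the coordinate vectors then give (3).

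The identity
$$\frac{1-(-q)^k}{1+q}=\sum_{j<k}(-q)^j$$
shows that $g_n-(-q_n)^kg_n$ is a polynomial in $a$ of degree at most $2k$. By A4,
$$D=(-1)^k\sum_n\int q_n^kg_n\,d(\nu_n-\mu_n). \tag{12}$$

**Odd levels.** By A2, $q_n\le2K^2\gamma$ on the supports of $\nu_n$ and $\mu_n$. By A3 and the Cauchy–Schwarz inequality,
$$\int|g_n|\,d(\nu_n+\mu_n)\le C\sqrt\gamma/N.$$
Thus (12) gives $|D|\le(C\gamma)^{k+1/2}$.

**Even levels.** We use A5 to gain another factor $\sqrt\gamma$. Define
$$h(a)=\Big(\frac{\|a\|^2}{K^2p}\Big)^k(w^Ta)\,a,\qquad y_n=h(a_n)-Eh(a_n),\qquad T_n=\sum_{m\le n}y_m.$$
On $\Psi_n$ we have $q_n(a)=(1+\vartheta)\|a\|^2/N$ with $|\vartheta|\le C\sqrt\gamma$. On the two supports it follows that
$$\Big|\frac{(1+\vartheta)^k}{1+q_n(a)}-1\Big|\le C^{k+1}\sqrt\gamma.$$
Replace also $B_n^{-1}$ by $I/N$ in the numerator of $g_n$. Using A3, we get
$$\int\Big|q_n^kg_n-\frac{(K^2\gamma)^k}{N^2}h^TS_{n-1}\Big|\,d(\nu_n+\mu_n)\le\frac{(C\gamma)^{k+1}}N.$$
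Hence, on $\Psi$,
$$|D|\le\frac{(K^2\gamma)^k}{N^2}|U|+(C\gamma)^{k+1},\qquad U=\sum_nE(y_n\mid F_{n-1})^TS_{n-1}. \tag{13}$$
Summation by parts gives
$$U=T_N^TS_N-\sum_n(T_n^Ta_n)v_n-\sum_n\big(y_n-E(y_n\mid F_{n-1})\big)^TS_{n-1}. \tag{14}$$

By A5, the $y_n$ are independent and centered. Their projections on unit vectors have size $C$. Lemma 3.2 therefore gives
$$\max_n\big(\|T_n\|+\|S_n\|\big)\le C_2\sqrt{pN}$$
with probability at least $1-4e^{-p}$. On this event, the first term of (14) is at most $CpN$ in absolute value.

In both sums of (14), insert the predictable indicator of $\{\|T_{n-1}\|+\|S_{n-1}\|\le C_2\sqrt{pN}\}$. This changes nothing on the same event. Both sums are martingales, the first because $T_n$ is determined by $F_{n-1}$ and $a_n$. Moreover, $\|Eh(a_n)\|\le C$ and
$$|T_n^Ta_n|\le\big|(T_{n-1}-Eh(a_n))^Ta_n\big|+K^2p\,|w^Ta_n|.$$
All increments thus have conditional size $C\sqrt{pN}$. Lemma 3.2 with $t=p$ bounds both sums by $CpN$, outside an event of probability $4e^{-p}$.

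So $|U|\le CpN$, and (13) gives $|D|\le(C\gamma)^{k+1}$. This proves (b). ∎

### 3.4 The Number of Samples

The upper bound in (c) follows from (b).

For the lower bound, first take an i.i.d. sign matrix and independent standard Gaussian noise. This model has every level. Its Gram matrix is singular for $N<p$, so $N_\ell\ge p$.

Given a full-rank $A$, the error is Gaussian with precision matrix $A^TA$, whose diagonal entries equal $N$. Each coordinate thus has conditional variance $1/N$ given all the others, and at least $1/N$ given the preceding ones. For a standard Gaussian $G$,
$$P\big(\|\hat\theta^N-\theta_0\|_\infty\le r\big)\le P\big(|G|\le r\sqrt N\big)^p.$$
Suppose that $r^2N\le\frac12\log(2p/\varepsilon)$ and $p$ is large. Then $P(|G|>r\sqrt N)\ge ce^{-r^2N}\ge2\varepsilon/p$, so the right side is at most $e^{-2\varepsilon}<1-\varepsilon$. Hence
$$N_\ell>\tfrac12r^{-2}\log(2p/\varepsilon). \tag{15}$$

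Now apply (a) with $N=\lceil C\rceil N_\ell\ge Cp$. Since (1) holds and $\varepsilon<3/4$, the event in (2) intersects the event that the error is at most $r$. Together with (15), this gives
$$(cp/N)^{\ell/2}\le r+C/\sqrt N\le C'r,$$
with $C'\ge1$. As $2/\ell\le1$, we conclude that $N_\ell\ge c'pr^{-2/\ell}$, where $c'$ depends only on $K$. This proves (c). ∎

## 4. Example: BPSK Training

Consider the level 2 model with sign noise. The training matrix consists of i.i.d. binary (BPSK) symbols. Each noise sample is independent of the past and the current row. Each noise sample, taken alone, is also independent of the entire matrix.

In the notation of [1], this model has $\alpha=\delta=\sigma_{\min}=\sigma_{\max}=1$. The main theorem there asks for
$$N>\max\Big\{\frac8{r^2},\ \frac{28(p+1)}3\Big\}\log\frac{2p}\varepsilon.$$
For large $p$, the choice $r=p^{-1/2}$, $\varepsilon=1/2$ and $N=\lceil10p\log(4p)\rceil$ meets this condition. Yet (2) gives an error of at least $c/\log p$, which is much larger than $r$, with probability at least $3/4$.

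That theorem also assumes full rank almost surely. To arrange this, let $p$ be a power of two. Whenever the first $L$ rows have deficient rank, replace the last $p$ rows by a Hadamard matrix. By Lemma 3.2 this happens with probability at most $2e^{-p}$. The change preserves $E(A^TA)=NI$, the martingale property and the symmetry $v\mapsto-v$.

The theorem of [1] is therefore false if its independence assumption is required only of each $v_n$ separately. The step that fails is its Lemma 3.2, which applies a spectral norm bound to a single coordinate.

If the whole vector $v$ is independent of $A$, our example does not apply. Given $A$, the $i$-th error is then sub-Gaussian with squared parameter $\delta^2((A^TA)^{-1})_{ii}$, and no additional term appears.

## 5. Concluding Remarks

Under A1–A3, we found the worst-case $L_\infty$ sample size of least squares at every level, up to constants, for large $p$, $r\le\delta$ and $\varepsilon\le1/2$. Two more degrees of matched moments reduce the feedback error by a factor of order $p/N$. Mutual independence of the rows reduces it by a factor of order $\sqrt{p/N}$.

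For $\ell\ge3$, another estimator avoids the additional term. Let $\hat\theta^L$ be least squares on the first $L=\lceil N/2\rceil$ samples, and form the standard one-step estimate
$$\check\theta=\hat\theta^L+\frac1{N-L}\sum_{n>L}a_n\big(x_n-a_n^T\hat\theta^L\big).$$
Its error is the average of the martingale differences $a_nv_n-(a_na_n^T-I)(\hat\theta^L-\theta_0)$. If $N\ge C(p+\log(1/\varepsilon))$, Lemma 3.2 first gives $\|\hat\theta^L-\theta_0\|\le\delta$ and then $\|\check\theta-\theta_0\|_\infty\le C\delta\sqrt{\log(2p/\varepsilon)/N}$, with total probability at least $1-\varepsilon$. At $r=\delta/\sqrt p$ and $\varepsilon=1/2$, least squares thus needs polynomially more samples than this estimator at every fixed level $\ell\ge3$.

We have not optimized the constants. Whether the upper bound holds without A3, for $N$ of order at least $p\log(p/\varepsilon)$, is not settled here.

## References

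[1] M. Krikheli and A. Leshem, "Finite sample performance of linear least squares estimators under sub-Gaussian martingale difference noise," arXiv:1710.11594, 2017.

[2] M. Krikheli and A. Leshem, "Finite sample performance of linear least squares estimation," arXiv:1810.06380, 2018.

[3] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, vol. 10, pp. 154–166, 1982.

[4] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[5] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," *COLT*, 2023.

[6] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266, 2021.

[7] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang, "Statistical limits of adaptive linear models: low-dimensional estimation and inference," arXiv:2310.00532, 2023.

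[8] Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut, "Efficient inference after directionally stable adaptive experiments," arXiv:2602.21478, 2026.

[9] A. Mikusheva and M. Sølvsten, "Linear regression with weak exogeneity," arXiv:2308.08958, 2023.

[10] Z. Chen, J. Li, K. Tian and Y. Zhu, "Separating oblivious and adaptive models of variable selection," arXiv:2602.16568, 2026.

[11] D. Song, "Neumann-series corrections for regression adjustment in randomized experiments," arXiv:2511.08539, 2025.

[12] S. Chatterjee, "A generalization of the Lindeberg principle," *Annals of Probability*, vol. 34, pp. 2061–2076, 2006.

[13] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Chapter 4.
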